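\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\fm}{\check f}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\fbest}{f_{\mathrm{best}}}

\title{Short proofs of the complexity estimate\\ of fast proximal algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Ouorou's complexity estimate for the fast doubly stabilized algorithm, at full strength, by evaluating an optimality condition at one point per step and summing. This proof is a pared-down form of the classical acceleration argument. We then show that no acceleration argument is needed when the level parameter is at least $(\sqrt5-1)/2$. In that range a stronger estimate follows by subtracting two scalar inequalities, for arbitrary stability centers and proximity parameters. The threshold is exact.
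\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be convex, let $S\subset\R^n$ be nonempty, convex and compact, and let $x^*$ minimize $f$ on $S$, with value $f^*$. At step $k$, a bundle method replaces $f$ by a model
\[
\fm_k(x)=\max_{i\in\mathcal B_k}\{f(y^i)+\langle g^i,x-y^i\rangle\},\qquad g^i\in\partial f(y^i).
\]
Our proofs use only that $\fm_k$ is convex and $\fm_k\le f$.

The algorithms of Ouorou \cite{O} start from $x^0=y^0\in\R^n$. They obtain $y^{k+1}\in S$ from a quadratic subproblem with center $x^k$ and proximity parameter $\mu_k>0$, and then move the center to
\begin{equation}\label{update}
x^{k+1}=y^{k+1}+\frac{\lambda_k-1}{\lambda_{k+1}}(y^{k+1}-y^k)+\beta_k(y^{k+1}-x^k).
\end{equation}
Here $\beta_k=0$ gives Nesterov's rule \cite{N} and $\beta_k=\lambda_k/\lambda_{k+1}$ gives G\"uler's \cite{G}. The coefficients are $\lambda_{-1}=0$ and $\lambda_k=\frac12\bigl(1+(1+4\lambda_{k-1}^2)^{1/2}\bigr)$. Thus $\lambda_0=1$, $\lambda_k^2-\lambda_k=\lambda_{k-1}^2$ and $\lambda_k\ge\lambda_{k-1}+\frac12$, so that
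\begin{equation}\label{lambda}
\rho_k:=1-\frac1{\lambda_k}=\frac{\lambda_{k-1}^2}{\lambda_k^2},\qquad \lambda_k\ge\frac{k+2}2,\qquad k\ge0.
\end{equation}
The model errors and their accumulation are
\begin{equation}\label{errors}
\varepsilon_k=f(y^{k+1})-\fm_k(y^{k+1})\ge0,\qquad
\vartheta_k=\lambda_{k-1}^{-2}\sum_{i=0}^{k-1}\lambda_i^2\varepsilon_i .
\end{equation}
The main result of \cite{O}, its Theorem~2, is the estimate
\begin{equation}\label{main}
f(y^k)-f^*\le\frac{2\mu\|x^0-x^*\|^2}{t_0(k+1)^2}+\vartheta_k,\qquad k\ge1,
\end{equation}
where $\mu=\mu_0$ and $t_k$ is a multiplier of the $k$th subproblem. Its hypothesis is
\begin{equation}\label{hyp}
\mu_kt_{k-1}\le\mu_{k-1}t_k,\qquad k\ge1.
\end{equation}

The proof in \cite{O} follows \cite{O2} and the analysis of FISTA by Beck and Teboulle \cite{BT}. It builds an $\varepsilon_k$-subgradient from a model subgradient and a normal vector, tests it at two points, and combines the results through three auxiliary vector sequences. The first step needs its own computation. The shortest proofs we know for such bounds insert a convex combination of $y^k$ and $x^*$ into the three-point inequality of the proximal map. See Tseng \cite{T}, Chambolle and Dossal \cite{CD}, and the recent account of Bauschke and Moursi \cite[Appendix~A]{BM}. The same computation can be read as an ordinary step on a contracted objective, see \cite{DN} and \cite[Section~4.5]{Ga}. All these proofs track the distance from an auxiliary sequence to $x^*$.

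We give two arguments. The first (Theorem~\ref{thm-main}) proves \eqref{main} in full, with one auxiliary sequence, no three-point lemma and no separate first step. Its test point and auxiliary sequence come from the works just cited. It is much shorter than the proof in \cite{O}, but its gain over \cite{BM} is one of economy only.

The second (Theorem~\ref{thm-level}) is simpler in kind. It has no auxiliary sequence or potential function, and it uses neither \eqref{update} nor \eqref{hyp}. It proves the whole estimate when the level parameter $\kappa$ is at least $(\sqrt5-1)/2$, which covers the value $0.8$ used in the experiments of \cite{O}. For smaller $\kappa$ it handles only the steps $k\ge2/\kappa-2$. Bounding the new model value by the level is routine in level methods \cite{LNN,L,OS}. We have not seen it noticed that this bound alone propagates \eqref{main}.

As in \cite{O}, the subproblems are assumed to have solutions and multipliers. All statements concern the iterates generated before the algorithm stops.

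\section{Fast proximal cutting plane and level algorithms}

The fast proximal cutting plane algorithm (FPCPA) takes
\[
y^{k+1}=\arg\min_{x\in S}\Bigl\{\fm_k(x)+\frac{\mu_k}2\|x-x^k\|^2\Bigr\},
\]
and for it we put $t_k=1$. The fast level algorithm (FLA) uses a parameter $0<\kappa<1$, a finite lower bound $\flow^k\le f^*$ and the best value found so far, $\fbest^k\le f(y^k)$. It forms the level
\begin{equation}\label{level}
l_k=\kappa\flow^k+(1-\kappa)\fbest^k
\end{equation}
and takes
\[
y^{k+1}=\arg\min_{x\in S}\Bigl\{\frac{\mu_k}2\|x-x^k\|^2:\ \fm_k(x)\le l_k\Bigr\}.
\]
Here $t_k$ is the multiplier of the level constraint. We assume $t_0>0$, so that \eqref{main} makes sense.

\begin{theorem}\label{thm-two}
If $\beta_k=0$ for all $k$ and \eqref{hyp} holds, then FPCPA and FLA satisfy \eqref{main}.
\end{theorem}

This will be read off from the proof of Theorem~\ref{thm-main}.

\section{Fast doubly stabilized algorithm}

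The third algorithm of \cite{O} uses the subproblem of de Oliveira and Solodov \cite{OS},
\begin{equation}\label{qp}
\min_{(x,r)\in S\times\R}\Bigl\{r+\frac{\mu_k}2\|x-x^k\|^2:\ \fm_k(x)\le r,\ r\le l_k\Bigr\}.
\end{equation}
Let $t_k,\tau_k\ge0$ be the multipliers of its two constraints. This means in particular that its solution minimizes on $S\times\R$ the Lagrangian
\begin{equation}\label{lag}
t_k\fm_k(x)+\frac{\mu_k}2\|x-x^k\|^2+(1-t_k+\tau_k)r-\tau_kl_k .
\end{equation}

\begin{algorithm}[FDSA]
Given $x^0=y^0\in\R^n$, repeat for $k=0,1,\dots$
\begin{enumerate}
\item Call the oracle at $y^k$, and form the model $\fm_k$ and the level \eqref{level}.
\item Stop if $g^k=0$ or if $\fbest^k-\flow^k$ is within the tolerance.
\item Let $y^{k+1}$ be the $x$-part of the solution of \eqref{qp}, and define $x^{k+1}$ by \eqref{update}.
\end{enumerate}
\end{algorithm}

The three algorithms commute with translations of the space and with adding a constant to $f$. In the proofs we therefore take
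\[
x^*=0,\qquad f^*=0 .
\]

\begin{theorem}[{\cite[Theorem~2]{O}}]\label{thm-main}
If $\beta_k=0$ for all $k$ and \eqref{hyp} holds, then FDSA satisfies \eqref{main}.
\end{theorem}

\begin{proof}
The coefficient of $r$ in \eqref{lag} must vanish, so $t_k\ge1$. Hence $y^{k+1}$ minimizes $\fm_k+\frac{\gamma_k}2\|\cdot-x^k\|^2$ on $S$, where $\gamma_k=\mu_k/t_k$. Comparing it with $y^{k+1}+s(x-y^{k+1})$ as $s\downarrow0$, and using that $\fm_k$ is convex and below $f$, gives the optimality condition
\begin{equation}\label{opt}
f(y^{k+1})-\varepsilon_k=\fm_k(y^{k+1})\le f(x)+\gamma_k\langle x^k-y^{k+1},\,y^{k+1}-x\rangle,\qquad x\in S.
\end{equation}

Put $w^k=\lambda_k(x^k-\rho_ky^k)$. Then $w^0=x^0$, and \eqref{update} reads
\[
w^{k+1}=y^{k+1}+(\lambda_k-1)(y^{k+1}-y^k)=\lambda_k(y^{k+1}-\rho_ky^k).
\]
The point $x=\rho_ky^k$ lies in $S$ (it is $0$ when $k=0$), and $f(x)\le\rho_kf(y^k)$ by convexity. At this point, \eqref{opt} multiplied by $\lambda_k^2$ gives
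\begin{equation}\label{step}
\lambda_k^2f(y^{k+1})-\lambda_{k-1}^2f(y^k)-\lambda_k^2\varepsilon_k
\le\gamma_k\langle w^k-w^{k+1},w^{k+1}\rangle
\le\frac{\gamma_k}2\bigl(\|w^k\|^2-\|w^{k+1}\|^2\bigr).
\end{equation}
Sum over the steps $0,\dots,k-1$. Since $\gamma_k$ is nonincreasing by \eqref{hyp}, we get
\begin{equation}\label{sum}
\lambda_{k-1}^2\bigl(f(y^k)-\vartheta_k\bigr)\le\frac{\gamma_0}2\|x^0\|^2 .
\end{equation}
As $\gamma_0=\mu/t_0$ and $\lambda_{k-1}\ge(k+1)/2$, this gives \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-two}]
The subproblem entered only through the fact that $y^{k+1}$ minimizes $t_k\fm_k+\frac{\mu_k}2\|\cdot-x^k\|^2$ on $S$, with $t_k>0$. For FPCPA this is the definition. For FLA this function is the Lagrangian up to a constant, and $t_k>0$ follows from $t_0>0$ and \eqref{hyp}.
\end{proof}

\begin{remark}
With G\"uler's rule $\beta_k=\lambda_k/\lambda_{k+1}$, the same $w^k$ satisfies
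\[
w^k-w^{k+1}=2\lambda_k(x^k-y^{k+1}),\qquad w^k+w^{k+1}=2\lambda_k(y^{k+1}-\rho_ky^k),
\]
as in \cite[Lemma~3.3]{O2}. The left side of \eqref{step} is then at most $\frac{\gamma_k}4(\|w^k\|^2-\|w^{k+1}\|^2)$, and the factor $2$ in \eqref{main} becomes $1$. This is Theorem~3 of \cite{O}.
\end{remark}

We come to the second argument. The definition \eqref{errors} gives the recursion, also noted in \cite{O},
\begin{equation}\label{rec}
\vartheta_{k+1}=\rho_k\vartheta_k+\varepsilon_k,\qquad k\ge1.
\end{equation}
So the estimate discounts past errors by the factor $\rho_k$ at each step, whereas the level constraint discounts them by $1-\kappa$. It suffices to compare these two numbers. Let
\[
\kappa^*=1/\lambda_1=(\sqrt5-1)/2 .
\]

\begin{theorem}\label{thm-level}
Let $\kappa\ge\kappa^*$. For arbitrary centers $x^1,x^2,\dots$ and arbitrary parameters $\mu_1,\mu_2,\ldots>0$, FDSA and FLA satisfy
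\[
f(y^k)-f^*-\vartheta_k\le(1-\kappa)^{k-1}\,\frac{\mu\|x^0-x^*\|^2}{4t_0}\le\frac{\mu\|x^0-x^*\|^2}{t_0(k+1)^2},\qquad k\ge1.
\]
\end{theorem}

\begin{proof}
For $k\ge1$ we have $1-\kappa\le\rho_1\le\rho_k$. The level constraint and \eqref{rec} give
\[
f(y^{k+1})-\varepsilon_k\le l_k\le(1-\kappa)f(y^k),\qquad
\vartheta_{k+1}-\varepsilon_k\ge(1-\kappa)\vartheta_k .
\]
Subtracting,
\begin{equation}\label{contract}
f(y^{k+1})-\vartheta_{k+1}\le(1-\kappa)\bigl(f(y^k)-\vartheta_k\bigr).
\end{equation}
Condition \eqref{opt} with $k=0$ and $x=0$ starts the induction:
\[
f(y^1)-\vartheta_1\le\gamma_0\langle x^0-y^1,y^1\rangle\le\tfrac14\gamma_0\|x^0\|^2 .
\]
Finally, $(1-\kappa)^{k-1}\le\rho_1\cdots\rho_{k-1}=\lambda_{k-1}^{-2}\le4/(k+1)^2$ by \eqref{lambda}.
\end{proof}

\begin{remark}
Let $\kappa\in(0,1)$ be arbitrary and put $m=\lceil2/\kappa\rceil-2\ge1$. For $k\ge m$ we have $1-\kappa\le\rho_k$ by \eqref{lambda}, so \eqref{contract} still holds. Starting from \eqref{sum} at index $m$, we obtain in the setting of Theorem~\ref{thm-main}
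\[
f(y^k)-f^*-\vartheta_k\le(1-\kappa)^{k-m}\,\frac{\mu\|x^0-x^*\|^2}{2t_0\lambda_{m-1}^2}\le\frac{2\mu\|x^0-x^*\|^2}{t_0(k+1)^2},\qquad k\ge m .
\]
Thus the first term of \eqref{main} can always be replaced by a geometrically decreasing one. The momentum rule and \eqref{hyp} are needed only during the first $m$ steps.
\end{remark}

\section{Examples}

Three examples on the real line mark the limits of the second argument. In each of them $x^0=1$, $x^*=0$, $\flow^k=f^*=0$, $\beta_k=0$, and all cuts are kept.

\begin{example}[The threshold is exact for FDSA]
Let $\kappa<\kappa^*$ and $0<\eta\le\frac12$. Take
\[
S=[-\eta,1],\qquad f(x)=\max\{x,-x/\eta\},\qquad \mu_0=\eta,\qquad \mu_1=1/(\kappa\eta^2).
\]
The first model is $\fm_0(x)=x$, so $y^1=x^1=-\eta$ and $\varepsilon_0=1+\eta$. The level constraint is inactive, so $t_0=1$. Next $\fm_1=f$ and $l_1=1-\kappa$, which give $y^2=-(1-\kappa)\eta$, $f(y^2)=1-\kappa$ and $\varepsilon_1=0$. The right side of \eqref{main} at $k=2$ is $2\eta/9+(1-\kappa^*)(1+\eta)$, which is below $1-\kappa$ for small $\eta$. Hence \eqref{hyp} can be deleted from Theorem~\ref{thm-main} if and only if $\kappa\ge\kappa^*$.
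\end{example}

\begin{example}[Momentum is needed for small $\kappa$]\label{ex-mom}
Take $S=[0,2]$, $f(x)=x$, $\mu_k=12$ and $\kappa<1/12$, and run FDSA with $x^k=y^k$ in place of \eqref{update}. During the first six steps the level constraint is inactive, so $t_k=1$, \eqref{hyp} holds and $y^k=1-k/12$. All errors vanish. Yet $f(y^6)=1/2$ exceeds the bound $24/49$ in \eqref{main}.
\end{example}

\begin{example}[FLA needs \eqref{hyp} for small $\kappa$]
Theorem~1 of \cite{O}, on FLA, is stated without \eqref{hyp}, although its proof assumes it. The assumption cannot be omitted. Take $S=[0,2]$, $f(x)=x$ and $\kappa=0.1$. The momentum coefficients used for $x^1,\dots,x^4$ are below $3/4$, since $\lambda_4<4$. By induction, $x^k\ge\frac{11}{12}y^k>l_k$ and $y^{k+1}=l_k=0.9\,y^k$ for $k\le4$. All errors vanish and $\mu/t_0=10$. Yet $f(y^5)=0.9^5>0.59$ exceeds the bound $20/36$ in \eqref{main}.
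\end{example}

\section{Concluding remarks}

The estimate \eqref{main} is the sum of the inequalities \eqref{step}, each of which is an optimality condition evaluated at one point. For $\kappa\ge\kappa^*$ the scalar contraction \eqref{contract} replaces even this, with fewer hypotheses and a better bound. For the initial steps with $\kappa<\kappa^*$ we have shortened the classical argument but not replaced it, and Example~\ref{ex-mom} shows that a proof valid for all $\kappa$ must use the momentum rule. Neither argument bounds $\vartheta_k$. Since the other term decreases geometrically, the rate that these estimates give for FDSA depends on how fast $\vartheta_k$ tends to zero.

\begin{thebibliography}{99}

\bibitem{BM} H.H. Bauschke, W.M. Moursi, Understanding FISTA's weak convergence: a step-by-step introduction to the 2025 milestone, arXiv:2601.15398, 2026.

\bibitem{BT} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183--202.

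\bibitem{CD} A. Chambolle, C. Dossal, On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm'', J. Optim. Theory Appl. 166 (2015) 968--982.

\bibitem{DN} N. Doikov, Yu. Nesterov, Contracting proximal methods for smooth convex optimization, arXiv:1912.07972, 2019.

\bibitem{Ga} A.V. Gasnikov et al., How to look inside the black box: a survey of Yu.E. Nesterov's contributions, arXiv:2611.07114, 2026.

\bibitem{G} O. G\"uler, New proximal point algorithms for convex minimization, SIAM J. Optim. 2 (1992) 649--664.

\bibitem{L} G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program. 149 (2015) 1--45.

\bibitem{LNN} C. Lemar\'echal, A. Nemirovskii, Yu. Nesterov, New variants of bundle methods, Math. Program. 69 (1995) 111--147.

\bibitem{N} Yu. Nesterov, A method for solving a convex programming problem with convergence rate $O(1/k^2)$, Dokl. Akad. Nauk SSSR 269 (1983) 543--547.

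\bibitem{OS} W. de Oliveira, M. Solodov, A doubly stabilized bundle method for nonsmooth convex optimization, Math. Program. 156 (2016) 125--159.

\bibitem{O} A. Ouorou, Fast proximal algorithms for nonsmooth convex optimization, arXiv:2003.08902; Oper. Res. Lett. 48 (2020) 777--783. Statements and numbering refer to the arXiv text.

\bibitem{O2} A. Ouorou, Proximal bundle algorithms for nonsmooth convex optimization via fast gradient smooth methods, arXiv:2003.03437, 2020.

\bibitem{T} P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.

\end{thebibliography}
\end{document}
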